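\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\begin{document}
\title{Reinforcement Learning under Action Erasures:\\ Feedback Is Worth a Factor of $1/\sqrt{1-\epsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study episodic reinforcement learning in which a learner watches a system and sends actions to a remote agent over a channel with erasure probability $\epsilon$. After an erasure the agent keeps playing its last action or, more generally, keeps running an unknown program with hidden memory of any size. For bandits, it is known that telling the learner which actions were erased does not improve the order of the regret. We show that this fails once the system has a state, and we determine the loss for every $\epsilon$. With $S$ states per step, $A$ actions per state, horizon $H$ and a polynomially large number $T$ of episodes, the minimax regret without feedback is $\tilde\Theta\big(\sqrt{H^3SAT\min\{H,1/(1-\epsilon)\}}\big)$. With feedback it is smaller by a factor of $1/\sqrt{1-\epsilon}$, up to logarithms. The upper bound needs no observability assumption. Its main tool is a damped backward regression that takes the place of the Bellman equation when the agent's memory is hidden.
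\end{abstract}

\section{Introduction}

Hanna, Karakas, Yang and Fragouli \cite{hanna} introduced multi-armed bandits (MAB) with action erasures. A learner sends arms to an agent, each transmission is lost with probability $\epsilon$, and the agent plays the last arm that arrived. The learner sees the rewards but not the erasures. They showed that repeating every instruction costs a factor of about $1/\sqrt{1-\epsilon}$ in the regret, and that a better algorithm replaces this factor by an additive term. Later work showed that erasure feedback does not improve the order of the regret \cite{feedback}.

The applications behind this model, such as steering drones or medical micro-robots, have a state. A lost instruction moves the robot to a different place, where a different instruction is needed, so there is no time to repeat. The same mechanism appears in the ``sticky actions'' protocol for evaluating reinforcement learning (RL) on Atari games \cite{machado}. Since the action being played is hidden, the learner faces a partially observable Markov decision process (POMDP), and such problems can require exponentially many samples \cite{kal}.

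We ask two questions: (i) how does the optimal regret of RL depend on the erasure probability? and (ii) how much does the learner lose by not knowing which actions were erased? Throughout,
\[
D=\min\{H,\,1/(1-\epsilon)\}.
\]
Our contributions are as follows.
\begin{itemize}
\item We give an elimination algorithm with regret $\tilde O(H^4S^3\sqrt{AT})$ for all $T$ and all $\epsilon$. It knows neither $\epsilon$ nor what the agent does after an erasure (Theorem~\ref{thm:elim}).
\item Our main result is an algorithm with regret $\tilde O(\sqrt{H^3SATD})$ without feedback, again for an arbitrary unknown agent (Theorem~\ref{thm:main}).
\item We show that feedback reduces the leading term to $\tilde O(\sqrt{(1-\epsilon)H^3SATD})$ (Theorem~\ref{thm:ack}).
\item We prove that both rates are optimal, already for the agent of \cite{hanna} that plays the last received action (Theorem~\ref{thm:lower}).
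\end{itemize}
Thus the factor $1/\sqrt{1-\epsilon}$, which is avoidable for bandits, is the price of missing feedback in RL. The results have two limits. Theorem~\ref{thm:main} needs $T$ to exceed a polynomial in $HSA$ whose degree is large. The lower bound lets different states offer different actions; Section~\ref{sec:lower} discusses the case of one common action set.

\subsection{Related Work}

{\bf Bandits with Action Erasures.} Besides \cite{hanna,feedback}, the model has been extended to several agents \cite{multi} and to best-arm identification over noisy channels \cite{noisy}. In these works the environment has no state.

{\bf RL and Control over Imperfect Links.} Without erasures the minimax regret is $\tilde\Theta(\sqrt{H^3SAT})$ \cite{azar,domingues}. Regret bounds are known when state observations are delayed or lost \cite{chen}, and when an adversary takes over the action with some probability \cite{liu}. Neither model has a hidden agent memory. Acknowledgments are a classical topic in networked control \cite{schenato}, and \cite{planchon} studies planning without them when the agent's actions are visible. Both assume a known model. POMDPs can be learned efficiently if the observations reveal the hidden state \cite{revealing}. Here they need not, and the hidden state space may be infinite.

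{\bf Techniques.} We use the performance difference lemma \cite{kakade}, backward policy search \cite{psdp}, policy covers \cite{homer}, successive elimination \cite{auer}, and online learning over occupancy measures with a logarithmic barrier \cite{zimin,lee}. Estimating the effect of an action without modeling the baseline is the idea behind structural nested mean models \cite{robins}. The rate $H^2\sqrt{SAT}$, our case $D=H$, also arises for adversarial MDPs with known dynamics and aggregate feedback \cite{lancewicki}. As in that setting, our lower bound makes many decisions share one noisy observation. Our backward regression is related to backfitting \cite{buja} and to Mori's projection method \cite{mori}, and its output plays the role of a future-dependent value function \cite{uehara}. The new ingredients are the contraction and variance bounds for this regression, and the estimator built from it (Lemmas~\ref{lem:forget}--\ref{lem:est}).

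\subsection{Paper Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:prelim} describes the obstacles and the basic structural fact. Sections~\ref{sec:elim} and~\ref{sec:main} present the two algorithms without feedback, Section~\ref{sec:ack} treats feedback, and Section~\ref{sec:lower} proves the lower bounds.

\section{Problem Formulation}\label{sec:model}

\noindent{\bf Episodic Setup.} There are $T$ episodes of $H$ steps. The state $s_h$ at step $h$ lies in a layer $\cS_h$ of size at most $S$, and the layers are disjoint. Each state $s$ has a known set $\mathcal A(s)$ of at most $A$ actions. We write $o=(s,a)$ for a state--action pair, $N=HSA$, and $p=1-\epsilon\in(0,1]$.

\noindent{\bf RL with Action Erasures.} The agent has a memory $z_h$ in an arbitrary measurable space that contains all actions. Let $x_h=(s_h,z_h)$. In each episode $x_1$ is drawn afresh from a fixed unknown distribution. At step $h$ the learner sees $s_h$ and sends $a_h\in\mathcal A(s_h)$. With probability $p$, independently of everything so far, the action is received and overwrites the memory: $\tilde z_h=a_h$. Otherwise it is erased and $\tilde z_h=z_h$. Then
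\[
(r_h,s_{h+1},z_{h+1})\sim P(\cdot\mid s_h,\tilde z_h),\qquad r_h\in[0,1],
\]
for an unknown kernel $P$. \emph{Without feedback}, the learner observes only states and rewards. \emph{With feedback}, it is also told after each step whether the action was received.

\noindent{\bf Agent Operation.} The \emph{last-action agent} of \cite{hanna} is the case $z_{h+1}=\tilde z_h$. The general model also covers agents that fall back to a random or safe action, decode instructions with errors, or expand an instruction into a long maneuver.

\noindent{\bf Performance Metric.} A \emph{policy} chooses $a_h$, possibly at random, from the past of the episode. It is \emph{Markov} if it draws $a_h$ from a distribution $\pi(\cdot|s_h)$. Let $G=\sum_h r_h$ and $J(\pi)=\E_\pi G$. Let $J^\star$ be the largest value of any policy, including those that see the memory and the past erasures. With $G^{(t)}$ the return of episode $t$, the regret is
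\[
R_T=\sum_{t=1}^T\big(J^\star-G^{(t)}\big).
\]

\noindent{\bf Notation.} The \emph{occupancy} $d^\pi(s,a)$ is the probability that $\pi$ visits $s$ and \emph{sends} $a$ there, and $d^\pi(s)=\sum_a d^\pi(s,a)$. The indicator of visiting $s$ is $\one_s$. The symbol $\lesssim$ hides universal constants, and $\iota=20\log(2NT)$. In Sections~\ref{sec:prelim}--\ref{sec:main}, except in the statements of the theorems, rewards are divided by $H$, so that $G\in[0,1]$.

\section{Motivation and Challenges}\label{sec:prelim}

\noindent{\bf Repeating the Action.} The algorithms of \cite{hanna} repeat an action until it has almost certainly arrived. Here the system leaves each layer after one step, so the learner may never get a sample that it can attribute to a given pair $(s,a)$.

\noindent{\bf Treating the Observations as an MDP.} The law of $s_{h+1}$ given $(s_h,a_h)$ depends on the law of $z_h$, and hence on the policy that led to $s_h$. Transition counts collected under one policy can therefore be wrong for another.

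\noindent{\bf Comparing Actions.} Differences between actions do carry over from one policy to another. Call $Y$ \emph{additive} if $Y=\sum_h\big(f(s_h,a_h)+c_hr_h\big)$ for a function $f$ and constants $c_h$.

\begin{lemma}\label{lem:adv}
For a Markov policy $\pi$ and an additive $Y$, there is a function $g^\pi_Y$ on pairs, linear in $Y$, with the following properties.
\begin{itemize}
\item[(a)] Fix any past, including the memory, with $s_h=s$, and follow $\pi$ after step $h$. Sending $a$ instead of drawing from $\pi(\cdot|s)$ changes the conditional mean of $Y$ by $g_Y^\pi(s,a)$. In particular, $g^\pi_Y(s,a)=\E_\pi[Y|s,a]-\E_\pi[Y|s]$ if $d^\pi(s,a)>0$.
\item[(b)] For every policy $\sigma$, we have $\E_\sigma Y-\E_\pi Y=\ip{d^\sigma}{g_Y^\pi}$. The same holds for the process started from any $x_h$.
\end{itemize}
\end{lemma}
\pf Let $V_h(x)$ be the mean under $\pi$ of the terms of $Y$ from step $h$ on, given $x_h=x$. Let $W(s,\tilde z)$ be the mean of $c_hr_h+V_{h+1}(x_{h+1})$ under $P(\cdot|s,\tilde z)$. Sending $a$ at $x=(s,z)$ has value
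\[
f(s,a)+pW(s,a)+\epsilon W(s,z).
\]
The only term that involves $z$ does not involve $a$. Subtracting the $\pi$-average $V_h(x)$ therefore leaves a function $g^\pi_Y(s,a)$, which gives (a). For (b), take the expectation under $\sigma$ of the telescoping sum $\sum_h[f(s_h,a_h)+c_hr_h+V_{h+1}(x_{h+1})-V_h(x_h)]$. \done

The lemma has two consequences. First, choosing actions greedily from the last layer to the first gives a deterministic Markov policy $\pi^\star$ with $\Delta:=-g_G^{\pi^\star}\ge0$. It is optimal from every $x_h$, and
\begin{equation}\label{eq:gap}
J^\star-J(\sigma)=\ip{d^\sigma}{\Delta}.
\end{equation}
Second, fix a deterministic Markov policy $\rho$ and put $F(o,s')=g^\rho_{\one_{s'}}(o)$. This vanishes unless $o$ lies in an earlier layer than $s'$. Every policy satisfies the \emph{flow equations}
\begin{equation}\label{eq:flow}
d^\sigma(s')=d^\rho(s')+\sum_o d^\sigma(o)F(o,s').
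\end{equation}
By induction on the layer, the Markov policy $\pi(a|s)\propto d^\sigma(s,a)$ has the same occupancy as $\sigma$.

\noindent{\bf The Remaining Challenge.} Lemma~\ref{lem:adv} suggests scoring each action by the whole return that follows it. Then all $H$ decisions pay for the noise of the whole episode, which leads to the rate $H^2\sqrt{SAT}$. In an MDP one avoids this by replacing the future with the value of the next state. Here the value depends on the hidden memory, and that replacement is biased. Section~\ref{sec:main} constructs a substitute.

\section{Backward Action Elimination}\label{sec:elim}

Our first algorithm keeps a set of \emph{active} actions at each state. A policy is active if it sends only active actions. In each batch the algorithm learns a policy $\sigma_s$ for reaching each state $s$, compares the actions at $s$, and removes the bad ones.

States that are hard to reach are set aside. For a set $\cK$ of kept states, the \emph{stopped system} moves to a dummy state $\bot$ as soon as the state leaves $\cK$, and stays there with a single action and zero reward. It is again an instance of our model, and the learner can simulate it. In Algorithm~\ref{alg:elim}, all averages refer to the stopped system, with stopping applied in the layers where $\cK$ has already been decided. Unspecified actions are arbitrary active ones.

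\begin{algorithm}[h]
\caption{Backward Action Elimination}\label{alg:elim}
\begin{itemize}
\item $\textsc{Search}(Y,k)$. For $h=k,\dots,1$ and each $s\in\cK\cap\cS_h$:
\begin{itemize}
\item For each active $a$, play $n$ episodes that follow $\sigma_s$ before step $h$, send $a$ at $s$, and follow $\hat\pi$ after step $h$. Let $\hat Q(s,a)$ be the average of $\one_sY$.
\item Set $\hat\pi(s)=\arg\max_a\hat Q(s,a)$. The output is the policy $\hat\pi$.
\end{itemize}
\item $\textsc{Cover}(n,\gamma)$. Start with $\cK=\emptyset$. For $k=1,\dots,H$ and each $s\in\cS_k$:
\begin{itemize}
\item Set $\sigma_s=\textsc{Search}(\one_s,k-1)$. Play it $n$ times and let $\hat w_s$ be the average of $\one_s$.
\item Add $s$ to $\cK$ if $\hat w_s\ge2\gamma$.
\end{itemize}
\item Initially all actions are active. For batch $i=1,2,\dots$:
\begin{itemize}
\item Set $n=2^i$, $\gamma=576(HS)^2\iota/n$ and $b=5HS\sqrt{\iota/n}+6HS\gamma$.
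\item Run $\textsc{Cover}(n,\gamma)$ and $\textsc{Search}(G,H)$. Pad the batch to $3HSNn$ episodes.
\item At each $s\in\cK$, remove every $a$ with $\hat Q(s,a)<\max_{a'}\hat Q(s,a')-2b$ in the last search.
\end{itemize}
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:elim}
For every $\epsilon$, every agent and every $T$, Algorithm~\ref{alg:elim} satisfies $\E[R_T]\lesssim H^4S^3\sqrt{AT\iota}$.
\end{theorem}

By the Bernstein and Hoeffding inequalities, an average with mean $\mu$ has error at most $\min\{\sqrt{2\mu\iota/n}+\iota/n,\sqrt{\iota/n}\}$, except with probability $4e^{-\iota}$. We work on the event that this holds for all averages. Its complement adds $O(1)$ to the expected regret. In the stopped system, let $w_s$ be the probability that $\sigma_s$ reaches $s$, and let $m_s$ be the largest such probability over active policies.

\begin{lemma}\label{lem:cover}
Let $\gamma\ge576(HS)^2\iota/n$ and $\xi_0=3\sqrt{\iota/(n\gamma)}\le1/(8HS)$. After $\textsc{Cover}(n,\gamma)$, every $s\in\cK$ has
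\[
m_s\ge\gamma,\qquad w_s\ge m_s/2,\qquad|\hat w_s-w_s|\le\xi_0m_s .
\]
Every active policy leaves $\cK$ with probability at most $6HS\gamma$.
\end{lemma}
\pf Consider a search in which all averages have error at most $\varrho$ and all states used satisfy $w_s\ge m_s/2$. Lemma~\ref{lem:adv}(a) gives $w_sg_Y^{\hat\pi}(s,a)\le2\varrho$ for active $a$. Hence
\begin{equation}\label{eq:search}
\sum_s m_s\max_{a\text{ active}}g^{\hat\pi}_Y(s,a)\le4HS\varrho,
\end{equation}
and each term is nonnegative. We now use induction on the layer. All averages taken for a target $s$ have mean at most $m_s$, so their error is at most $\xi_0\max\{m_s,\gamma\}$. If $m_s<\gamma$, then $\hat w_s<2\gamma$ and $s\notin\cK$. If $m_s\ge\gamma$, then \eqref{eq:search} and Lemma~\ref{lem:adv}(b) give $w_s\ge m_s-4HS\xi_0m_s\ge m_s/2$, so $\hat w_s\ge3m_s/8$. Thus $s\notin\cK$ implies $m_s<6\gamma$. A union bound over the first state outside $\cK$ gives the last claim. \done

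\noindent\textit{Proof of Theorem~\ref{thm:elim}.} Suppose that $\pi^\star$ is active at the start of a batch. Let $Q(s,a)$ be the mean of $\hat Q(s,a)$ in the last search. Define $Q^\star(s,a)$ in the same way, except that after $s$ we follow $\pi^\star$ and do not stop. Lemma~\ref{lem:adv}(a) gives
\[
Q^\star(s,\pi^\star(s))-Q^\star(s,a)=w_s\Delta(s,a).
\]
Since $\pi^\star$ is optimal and stopping only removes reward, $Q\le Q^\star$. Conversely, stopping loses at most $6HS\gamma$. Replacing $\pi^\star$ by $\hat\pi$ after $s$ then loses at most $4HS\sqrt{\iota/n}$, by Lemma~\ref{lem:adv}(b) and \eqref{eq:search}. Hence $|\hat Q-Q^\star|\le b$. It follows that $\pi^\star$ stays active, and that every surviving pair with $s\in\cK$ has $w_s\Delta(s,a)\le4b$.

Apply \eqref{eq:gap} to a policy $\sigma$ that is active after the batch. The steps before it leaves $\cK$ contribute at most $\sum_s m_s\cdot4b/w_s\le8HSb$. Given that it leaves, the remaining gaps have expected sum at most $1$. Therefore
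\begin{equation}\label{eq:active}
J^\star-J(\sigma)\le\min\{1,\,8HSb+6HS\gamma\}\lesssim(HS)^2\sqrt{\iota/n}.
\end{equation}
An episode $t$ in batch $i$ has $t\le6HSN2^i$, so its expected regret is $\lesssim(HS)^2\sqrt{\iota HSN/t}$. Summing over $t$ and multiplying by $H$ proves the theorem. \done

\section{The Swept Barrier Algorithm}\label{sec:main}

The second algorithm first runs Algorithm~\ref{alg:elim} until all active policies are nearly optimal. It then treats \eqref{eq:gap} as a linear loss on the polytope of occupancies, and minimizes it with a logarithmic barrier. The regret of this method is governed by the variance of the loss estimates. Our estimates charge each decision only for the noise of about $D$ nearby steps.

\begin{algorithm}[h]
\caption{Swept Barrier}\label{alg:main}
\begin{itemize}
\item Set $n=\lceil T^{0.9}\rceil$, $\gamma=T^{-0.55}$, $\alpha=T^{-0.1}$, $M=\lceil T/n\rceil$ and $\eta=\sqrt{Nn/(MD\log^3T)}$.
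\item Run Algorithm~\ref{alg:elim}, with its own parameters, through the first batch with $2^i\ge n$. Freeze the active sets and run $\textsc{Cover}(n,\gamma)$. From now on use the stopped system and active actions.
\item Estimate the flow equations and form the polytope $\cQ$ (Section~\ref{sec:poly}).
\item For $j=1,\dots,M$, until the episodes run out:
\begin{itemize}
\item Let $q_j$ maximize $\eta\sum_{i<j}\ip{q}{\theta_i}+\sum_o\log q(o)$ over $q\in\cQ$.
\item Play the policy $\pi_{q_j}(a|s)\propto q_j(s,a)$ for $n$ episodes and compute $\theta_j$ (Section~\ref{sec:est}).
\end{itemize}
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, for every $\epsilon\in[0,1)$, every agent and every $T\ge(2HSA)^c$, Algorithm~\ref{alg:main} satisfies, without feedback,
\[
\E[R_T]\lesssim\sqrt{H^3SAT\min\Big\{H,\frac1{1-\epsilon}\Big\}}\ \log^{5/2}T .
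\]
\end{theorem}

In this section $O^*(\cdot)$ hides a universal polynomial in $N$ and $\log T$, which does not depend on $\epsilon$. We take $c$ large enough that each of the finitely many quantities $O^*(T^{-a})$ below, with $a>0$, is smaller than the constant it is compared with.

By \eqref{eq:active}, the episodes before the main loop cost $O^*(T^{0.45})$. We condition on the concentration bounds for these episodes. Stopping changes the value of each active policy by $O^*(T^{-0.55})$, which costs another $O^*(T^{0.45})$ in total. It therefore suffices to bound the regret of the main loop in the stopped system restricted to active actions. From now on, all notation, including $\Delta$, refers to that system. Vectors are indexed by active pairs with $s\in\cK$.

Every policy is now $\delta$-optimal with $\delta=O^*(T^{-0.45})$. Applying Lemma~\ref{lem:adv}(a) after a policy that reaches $s$ with probability $m_s$ gives, for every Markov $\pi$,
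\begin{equation}\label{eq:small}
m_s|g_G^\pi(s,a)|\le\delta,\qquad\text{and in particular}\qquad m_s\Delta(s,a)\le\delta .
\end{equation}

\subsection{The Occupancy Polytope}\label{sec:poly}

Fix a deterministic Markov policy $\rho$, and estimate $d^\rho$ by its frequencies $\hat d^\rho$ in $n$ episodes. For each pair $(s,a)$, play $n$ episodes that follow $\sigma_s$, send $a$ at $s$, and then follow $\rho$. For $s'$ in a later layer, let $\hat Q_{s'}(s,a)$ be the average of $\one_s\one_{s'}$, and put
\[
\hat F((s,a),s')=\big(\hat Q_{s'}(s,a)-\hat Q_{s'}(s,\rho(s))\big)/\hat w_s .
\]
All other entries of $\hat F$ are zero. Let $\cQ$ be the set of vectors $q$ that satisfy \eqref{eq:flow} with $(\hat d^\rho,\hat F)$ in place of $(d^\rho,F)$, together with $q(s,a)\ge\alpha\hat w_s$ for all pairs. For a Markov $\pi$, let $q^\pi$ be the unique solution of the estimated equations with $q^\pi(s,a)=q^\pi(s)\pi(a|s)$.

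The matrix $F$ has entries of both signs, so we must rule out exponential growth of the errors.

\begin{lemma}\label{lem:poly}
There is $\xi=O^*(T^{-0.175})$ such that $|q^\pi(s)-d^\pi(s)|\le\xi m_s$ for every Markov $\pi$ and every $s\in\cK$.
\end{lemma}
\pf The averages that concern $s'$ have mean at most $m_{s'}$, and hence error at most $\xi_0m_{s'}$, where $\xi_0=O^*(T^{-0.175})$. Lemma~\ref{lem:adv}(a) and Lemma~\ref{lem:cover} then give
\[
|\hat d^\rho(s')-d^\rho(s')|\le\xi_0m_{s'},\qquad m_s|\hat F-F|((s,a),s')\lesssim\xi_0m_{s'}.
\]
Let $F_\pi(s,s')=\sum_a\pi(a|s)F((s,a),s')$, and define $\hat F_\pi$ likewise. Let $\Gamma(s,s')=-g^\pi_{\one_{s'}}(s,\rho(s))$. By Lemma~\ref{lem:adv}(a), $m_s\Gamma(s,s')$ is a difference of two probabilities of visiting $s'$, so $m_s|\Gamma(s,s')|\le m_{s'}$.

Start the process at $s$, with any memory. Write \eqref{eq:flow} for $\pi$ and for the policy that sends $\rho(s)$ and then follows $\pi$. Subtracting gives $\Gamma=F_\pi+\Gamma F_\pi$, that is, $(I-F_\pi)^{-1}=I+\Gamma$. As row vectors on states,
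\[
q^\pi-d^\pi=\big[(\hat d^\rho-d^\rho)+q^\pi(\hat F_\pi-F_\pi)\big](I+\Gamma).
\]
So $y=\max_s|q^\pi(s)-d^\pi(s)|/m_s$ satisfies $y\lesssim N^2\xi_0(1+y)$, which proves the claim. \done

Each $q\in\cQ$ equals $q^{\pi_q}$. Since $3m_s/8\le\hat w_s\le9m_s/8$ and $\xi/\alpha=O^*(T^{-0.075})$, its true occupancy $d=d^{\pi_q}$ satisfies
\begin{equation}\label{eq:ratio}
\tfrac12\le\frac{d(o)}{q(o)}\le2,\qquad\tfrac38\alpha m_s\le q(o)\le2m_s,\qquad d(o)\ge\frac{\alpha m_s}{6}\ge\frac{T^{-0.65}}6 .
\end{equation}
The polytope also contains a good point. For each pair $(s,a)$, play with probability $4\alpha$ a policy that follows $\sigma_s$ and sends $a$ at $s$. With the remaining probability play the optimal policy. Let $\pi^\circ$ be the Markov policy with the same occupancy, and let $q^\circ=q^{\pi^\circ}$. Then $d^{\pi^\circ}(s,a)\ge2\alpha m_s$, so Lemma~\ref{lem:poly} and \eqref{eq:small} give
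\begin{equation}\label{eq:comp}
q^\circ\in\cQ,\qquad\ip{q^\circ}{\Delta}\le(4\alpha+\xi)N\delta=O^*(T^{-0.55}).
\end{equation}

\subsection{Damped Sweeps}

Fix $q\in\cQ$, and write $\pi=\pi_q$, $d=d^\pi$ and $g_Y=g_Y^\pi$. For a function $Y$ of an episode, $\|Y\|_k$ is its $L^k$ norm under $\pi$, and $\Pi_hY=\E_\pi[Y|s_h]$. Let $\kappa$ be the smallest even integer with $\kappa\ge\log T$, and put
\[
\kappa'=\frac{\kappa}{\kappa-1},\qquad\beta=\frac p{4\kappa},\qquad L=\Big\lceil\frac{10\log T}\beta\Big\rceil\lesssim\frac{\log^2T}{p}.
\]
To \emph{sweep} $Y$ across the layers $t-1,t-2,\dots$ is to form
\[
Y_t=Y,\qquad Y_h=(I-\beta\Pi_h)Y_{h+1}.
\]
Each step is a contraction in $L^2$. The final $Y_h$ is the \emph{residual}, and the difference between $Y$ and the residual is the \emph{removed part}. The removed part is a sum of functions of single observed states. The next lemma shows that it has almost the same conditional mean as $Y$, even given the hidden memory.

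\begin{lemma}\label{lem:forget}
Let $Y$ be bounded and depend only on steps $t,\dots,H$. For $\nu\in\{2,\kappa'\}$ and $h\le t$,
\[
\big\|\E_\pi[Y_h|x_h]\big\|_\nu\le e^{-\beta(t-h)/2}\,\big\|\E_\pi[Y|x_t]\big\|_\nu .
\]
\end{lemma}
\pf Let $u_h=\E_\pi[Y_h|x_h]$, and let $k\in\{2,\kappa\}$ be the exponent conjugate to $\nu$. Take a bounded function $v$ of $x_h$ and put $\mu=\Pi_hv$. Then $\E_\pi[vu_h]=\E_\pi[(v-\beta\mu)u_{h+1}]$. If the action at step $h$ is received, then $x_{h+1}$ is independent of $z_h$ given $s_h$. Hence
\[
\E_\pi[vu_h]=\E_\pi[v'u_{h+1}],\qquad v'=\begin{cases}(1-\beta)\mu&\text{if the action is received,}\\ v-\beta\mu&\text{if it is erased.}\end{cases}
\]
By duality it suffices to prove $\|v'\|_k^k\le(1-k\beta/2)\|v\|_k^k$. We do so conditionally on $s_h$. Normalize so that $\E v^k=1$, and put $\lambda=\mu^k\in[0,1]$ and $y=k\beta\le p/4$.

For every real $w$ we have $w^k+w^{k-1}\ge2+(2k-1)(w-1)$. For $w\ge0$ this is convexity. For $w<0$ the left side is at least $-1$ and the right side is at most $-1$. Taking $w=v/\mu$, multiplying by $\mu^k$ and averaging gives $\mu\,\E v^{k-1}\ge2\lambda-1$. This also holds when $\mu=0$. By Taylor's theorem,
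\[
\E(v-\beta\mu)^k\le1-y\mu\,\E v^{k-1}+\tfrac12y^2(1+\beta)^{k-2}\le1-y(2\lambda-1)+y^2.
\]
Therefore
\[
\E(v')^k\le p\lambda(1-y+y^2)+(1-p)\big(1-y(2\lambda-1)+y^2\big).
\]
The right side is affine in $\lambda$. At $\lambda=1$ it equals $1-y+y^2$. At $\lambda=0$ it is at most $(1-4y)(1+2y)$. Both are at most $1-y/2$. \done

For vectors define $|f|_d=\sum_od(o)|f(o)|$ and $\|f\|_d=(\sum_od(o)^2f(o)^2)^{1/2}\le|f|_d$. A \emph{state sum} is a variable $\sum_hf(s_h)$ with $f(\bot)=0$. We identify it with the vector $(s,a)\mapsto f(s)$. Since $d(s)\ge1/T$, we have $\|\one_s\|_{\kappa'}=d(s)^{1-1/\kappa}\le3d(s)$. Also $\|\Pi_hY_{h+1}\|_1\le\|\E_\pi[Y_{h+1}|x_{h+1}]\|_{\kappa'}$ and $\beta/(1-e^{-\beta/2})\le3$. So, for a state sum $f$ and for the removed part $C$ of a sweep as in Lemma~\ref{lem:forget},
\begin{equation}\label{eq:l1}
\|f\|_{\kappa'}\le3|f|_d,\qquad|C|_d\le3\big\|\E_\pi[Y|x_t]\big\|_{\kappa'} .
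\end{equation}
This stability in a norm close to $L^1$ is the reason for the damping. It prevents a sweep from magnifying estimation errors made at rare states.

Split the layers into consecutive blocks $1,\dots,B$ of length $L$, where the last may be shorter. Block $i$ starts at step $t_i$, and $t_{B+1}=H+1$. Let $G_i$ be the reward in block $i$, and let $G_{>i}$ be the reward after it. For $1\le i<B$, let $\Phi_i$ be the part removed by sweeping $G_{>i}$ across block $i$. Put $\Phi_0=\Phi_B=0$ and
\[
\psi_i=G_i+\Phi_i-\Phi_{i-1},\qquad\text{so that}\qquad G=\sum_{i=1}^B\psi_i .
\]
The $\Phi_i$ play the role of value functions, and the $\psi_i$ that of temporal differences.

\begin{lemma}\label{lem:var}
We have $\sum_i\|\psi_i\|_2^2\lesssim1$, and $\|\E_\pi[\psi_i|x_{t_{i-1}}]\|_2\le2T^{-5}$ for $i\ge2$.
\end{lemma}
\pf The second claim follows from Lemma~\ref{lem:forget} and $\psi_i=(G_{>i-1}-\Phi_{i-1})-(G_{>i}-\Phi_i)$.

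Let $\cF_h$ be the full past up to $x_h$, including the memory. Fix $i<B$. For $t_i\le h\le t_{i+1}$, the martingale $u_h=\E_\pi[G_{>i}|\cF_h]$ is a function of $x_h$. Put $U_i=u_{t_{i+1}}$, $v_h=\|u_{h+1}-u_h\|_2$ and $V_i^2=\sum_hv_h^2=\|U_i-u_{t_i}\|_2^2$. Given $x_h$ and a reception at step $h$, the mean of $u_{h+1}$ is a function $f(s_h)$ of the state alone. Thus $v_h^2\ge p\|f(s_h)-u_h\|_2^2$, and
\[
\|(I-\Pi_h)U_i\|_2\le\|U_i-f(s_h)\|_2\le V_i+v_h/\sqrt p .
\]
Sweeping $U_i$ across block $i$ removes the same part $\Phi_i$ as sweeping $G_{>i}$. At each step write $(I-\beta\Pi_h)U_i=(1-\beta)U_i+\beta(I-\Pi_h)U_i$, and use that the remaining steps are contractions. With Cauchy--Schwarz and $\beta\le p$, this gives
\[
\|U_i-\Phi_i\|_2\le(1-\beta)^L+\sum_h\beta(1-\beta)^{t_{i+1}-1-h}\Big(V_i+\frac{v_h}{\sqrt p}\Big)\le T^{-5}+2V_i .
\]
Let $X_i=\E_\pi[G|\cF_{t_{i+1}}]$ for $0\le i\le B$. Then $V_i\le\|X_i-X_{i-1}\|_2+\|G_i\|_2$. Both $\sum_i\|X_i-X_{i-1}\|_2^2$ and $\sum_i\|G_i\|_2^2$ are at most $1$, so $\sum_iV_i^2\le4$. Finally, replacing $\Phi_1,\dots,\Phi_{B-1}$ by $U_1,\dots,U_{B-1}$ turns $\psi_1$ into $X_1$, and $\psi_i$ into $X_i-X_{i-1}$ for $i\ge2$. The first claim follows. \done

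\subsection{The Estimator}\label{sec:est}

Split the $n$ episodes of $\pi$ into three equal parts, and split each of the first two parts into $L$ groups of $n'=\lfloor n/(3L)\rfloor$ episodes. If $L\ge H$, there is a single block, no sweep is made, and only the third part is used. In that case, read $H$ for $L$ below. In both cases $L\le H$ and $L\lesssim D\log^2T$.

In a set of $k$ episodes, the \emph{cell average} of $Y$ at a state $s$ is its average over the first $\lceil kq(s)/4\rceil$ episodes that visit $s$. Cell averages at pairs are defined likewise. By \eqref{eq:ratio} and a Chernoff bound, all cells in the whole run have enough visits, except with probability $T^{-10}$. In that exceptional case the algorithm plays arbitrarily, at a cost of $O(1)$. In the analysis we let extra independent episodes supply any missing visits. Each cell then holds a fixed number of i.i.d.\ samples, at least $kd(s)/8$, and different cells of one layer are independent.

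An \emph{empirical sweep} across a block replaces $\Pi_hY_{h+1}$ by cell averages, using a new group at each of its $L$ steps. At $\bot$ it uses the exact value $0$. The estimate $\theta$ is computed in three passes, one for each part of the data.
\begin{enumerate}
\item For $i<B$, sweep $G_{>i}$ empirically across block $i$, and call the removed part $\hat\Phi_i$. Put $\hat\Phi_0=\hat\Phi_B=0$ and $\hat\psi_i=G_i+\hat\Phi_i-\hat\Phi_{i-1}$.
\item For $i\ge3$, sweep $\hat\psi_i$ empirically across block $i-2$, and call the removed part $\hat C_i$. Put $\hat C_1=\hat C_2=0$.
\item For pairs in blocks $i-2,i-1,i$, let $\hat Q_i(s,a)$ be the cell average of $\hat\psi_i-\hat C_i$, and let $\hat g_i(s,a)=\hat Q_i(s,a)-\sum_{a'}\pi(a'|s)\hat Q_i(s,a')$. Put $\hat g_i=0$ elsewhere. Output $\theta=\sum_i(\hat g_i+\hat C_i)$.
\end{enumerate}
The first pass reduces the variance. The second removes the bias that errors in the first pass would cause.

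\begin{lemma}\label{lem:est}
There is a random vector $\zeta$ with $\E\zeta=0$ and $\E\|\zeta\|_d^2\lesssim D\log^4T/n$ such that, with probability at least $1-T^{-10}$,
\begin{itemize}
\item[(i)] $\|\zeta\|_d=O^*(T^{-0.45})$, and
\item[(ii)] the function $q'\mapsto\ip{q'}{\theta+\Delta-\zeta}$ varies by $O^*(T^{-0.525})$ over $\cQ$.
\end{itemize}
\end{lemma}
\pf Here $\E$ is over the data, while the norms $\|\cdot\|_2$ refer to a fresh episode.

\emph{Step 1: one empirical sweep.} Write it as $Y_h=(I-\beta\Pi_h)Y_{h+1}-\beta e_h(s_h)$, where $e_h(s)$ is the error of a cell average. Given the groups already used, the $e_h(s)$ are independent with mean zero, and
\begin{equation}\label{eq:cell}
\sum_sd(s)^2\,\E e_h(s)^2\le8\,\E\|Y_{h+1}\|_2^2/n' .
\end{equation}
By \eqref{eq:ratio}, $\E\|e_h\|_2^2=O^*(T^{-0.25})\,\E\|Y_{h+1}\|_2^2$. Since $\E\|Y_h\|_2^2\le\E\|Y_{h+1}\|_2^2+\E\|e_h\|_2^2$, we get $\E\|Y_h\|_2^2\le2\|Y\|_2^2$ throughout. By linearity, the empirical removed part equals the exact one plus
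\begin{equation}\label{eq:chi}
\chi=\sum_h\sum_{s\in\cK\cap\cS_h}\beta e_h(s)f_s,\qquad|f_s|_d\le10\,d(s).
\end{equation}
Here $f_s$ is the residual of the exact sweep of $\one_s$ across the layers of the block before $s$. It is a nonrandom state sum, and its bound follows from \eqref{eq:l1}. As exact sweeps contract $L^2$, we also have $\E\|\chi\|_2^2=O^*(T^{-0.25})\|Y\|_2^2$. Applied to the first pass, this and Lemma~\ref{lem:var} give
\begin{equation}\label{eq:total}
\sum_i\E\|\hat\psi_i\|_2^2\lesssim1 .
\end{equation}

\emph{Step 2: decomposition.} Write $\hat C_i=C_i+\chi_i$, where $C_i$ is the part removed by the exact sweep of $\hat\psi_i$ across block $i-2$. Both terms are zero for $i\le2$. Let $[f]_i$ be the restriction of a vector $f$ to blocks $i-2,i-1,i$. By Lemma~\ref{lem:adv}(a), the error $\nu_i=\hat g_i-[g_{\hat\psi_i-\hat C_i}]_i$ has mean zero given the first two passes. Define
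\[
\zeta=\sum_i\big(\nu_i+\chi_i-[g_{\chi_i}]_i\big),\qquad u=\sum_i\big(g_{\hat\psi_i-C_i}-[g_{\hat\psi_i-C_i}]_i\big).
\]
Then $\E\zeta=0$. Since $\sum_i\hat\psi_i=G$,
\begin{equation}\label{eq:decomp}
\theta+\Delta-\zeta=(g_G+\Delta)+\sum_i(C_i-g_{C_i})-u .
\end{equation}
By Lemma~\ref{lem:adv}(b) and \eqref{eq:gap}, each bracket on the right has the same inner product with every true occupancy.

\emph{Step 3: second moment.} For additive $Y$, Lemma~\ref{lem:adv}(a) gives
\begin{equation}\label{eq:layer}
\sum_{o\text{ in layer }h}d(o)|g_Y(o)|\le2\big\|\E_\pi[Y|s_h,a_h]\big\|_1\le2\|Y\|_1 .
\end{equation}
If $f$ is a state sum on block $i-2$, then $\|f\|_1\le|f|_d$ and $[g_f]_i$ is supported on that block. So $\|f-[g_f]_i\|_d\le3\sqrt L\,|f|_d$. The coefficients $e_h(s)$ in \eqref{eq:chi} are uncorrelated. Using \eqref{eq:cell} and $\beta L\lesssim\log T$, we obtain
\[
\E\big\|\chi_i-[g_{\chi_i}]_i\big\|_d^2\lesssim\beta^2L\sum_{h,s}d(s)^2\,\E e_h(s)^2\lesssim\frac{\beta^2L^2}{n'}\E\|\hat\psi_i\|_2^2\lesssim\frac{L\log^2T}n\E\|\hat\psi_i\|_2^2 .
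\]
The third pass involves at most $3L$ layers for each $i$. By independence of the cells at a state, and as in \eqref{eq:cell},
\[
\E\|\nu_i\|_d^2\le4\sum_od(o)^2\,\E\operatorname{Var}\big(\hat Q_i(o)\mid\text{passes 1 and 2}\big)\lesssim\frac Ln\E\|\hat\psi_i\|_2^2 .
\]
Each coordinate occurs in at most three summands of $\zeta$. So \eqref{eq:total} gives $\E\|\zeta\|_d^2\lesssim L\log^2T/n\lesssim D\log^4T/n$.

\emph{Step 4: high-probability bounds.} We claim that, with probability at least $1-T^{-10}$, every cell average satisfies
\begin{equation}\label{eq:hp}
(\text{probability of the cell})\times|\text{error}|\lesssim\sqrt{\iota/n'}=O^*(T^{-0.45}).
\end{equation}
We argue in the order of computation. While \eqref{eq:hp} holds, $\|e_h\|_2=O^*(T^{-0.125})$, so a sweep increases the $L^2$ norm by at most $1$ in total. Thus $\|\hat\Phi_i\|_2\le3$ and $\|\hat\psi_i\|_2\le7$, and the next variable $Y$ to be averaged has $\|Y\|_2\le8$. Each function of a state subtracted so far has $L^2$ norm at most $9\beta$, so $\sup|Y|=O^*(T^{0.325})$ by \eqref{eq:ratio}. Except with probability $2e^{-\iota}$, Bernstein's inequality bounds the left side of \eqref{eq:hp} for the next average by a constant times $\|Y\|_2\sqrt{\iota/n'}+\iota\sup|Y|/n'$. This is $\lesssim\sqrt{\iota/n'}$, and a union bound proves the claim.

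On this event, \eqref{eq:chi} shows that $|\chi_i|_d$ and $|\hat\Phi_i-\Phi_i|_d$ are $O^*(T^{-0.45})$. So is $|\nu_i|_d$, and with \eqref{eq:layer} we get (i). By \eqref{eq:l1} and Lemma~\ref{lem:var},
\[
|C_i|_d\le6T^{-5}+9|\hat\psi_i-\psi_i|_d=O^*(T^{-0.45}),
\]
and hence $|g_{C_i}|_d=O^*(T^{-0.45})$. The $i$-th summand of $u$ is supported on the layers before block $i-2$. Lemma~\ref{lem:forget} gives $\|\E_\pi[\hat\psi_i-C_i|x_{t_{i-2}}]\|_2\le7T^{-5}$, so $|u|_d=O^*(T^{-5})$ by \eqref{eq:layer}.

Let $f$ be the vector in \eqref{eq:decomp}. Since $m_s\le6d(s,a)/\alpha$, these bounds and \eqref{eq:small} give $\sum_om_s|f(o)|=O^*(T^{-0.35})$ and $\sum_om_s|u(o)|=O^*(T^{-4.9})$. By Step 2, $\ip{d^\sigma}f$ therefore varies by $O^*(T^{-4.9})$ over policies $\sigma$. By Lemma~\ref{lem:poly}, replacing $q'\in\cQ$ by its true occupancy changes $\ip{q'}f$ by $\xi\cdot O^*(T^{-0.35})=O^*(T^{-0.525})$. This proves (ii). \done

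\subsection{Proof of Theorem~\ref{thm:main}}

Let $d_j$ be the true occupancy in round $j$. Let $\zeta_j$ be given by Lemma~\ref{lem:est}, conditionally on the earlier rounds. Let $\mathcal E$ be the event that (i) and (ii) hold in all $M$ rounds, so $\mathbb P(\mathcal E^c)\le T^{-9}$. Put $\ell_j=\Delta-\zeta_j$, and let $\tilde q_j$ maximize
\[
\Psi_j(q)=\sum_o\log q(o)-\eta\sum_{i<j}\ip q{\ell_i}
\]
over $\cQ$. With $\varphi(x)=x-1-\log x$, first-order optimality gives
\begin{equation}\label{eq:breg}
\Psi_j(\tilde q_j)-\Psi_j(q)\ge\sum_o\varphi\big(q(o)/\tilde q_j(o)\big)\qquad\text{for all }q\in\cQ.
\end{equation}

We work on $\mathcal E$, and note that $\eta=O^*(T^{0.4})$. By (ii), the objective of the algorithm differs from $\Psi_j$ on $\cQ$ by a constant plus an error of $\eta M\cdot O^*(T^{-0.525})=O^*(T^{-0.025})$. Taking $q=q_j$ in \eqref{eq:breg} shows that $q_j(o)/\tilde q_j(o)\in[1/2,2]$. Hence
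\begin{equation}\label{eq:four}
1/4\le d_j(o)/\tilde q_j(o)\le4 .
\end{equation}
By (i) and \eqref{eq:small}, $\eta\tilde q_j(o)|\ell_j(o)|=O^*(T^{-0.05})\le1/2$. For $|y|\le1/2$ we have $\sup_{x>0}[(1-x)y-\varphi(x)]=y-\log(1+y)\le y^2$. So \eqref{eq:breg} and \eqref{eq:four} imply
\[
\Psi_{j+1}(\tilde q_{j+1})\le\Psi_j(\tilde q_j)-\eta\ip{\tilde q_j}{\ell_j}+16\eta^2\|\ell_j\|_{d_j}^2 .
\]
Sum over $j$, and use $\Psi_{M+1}(\tilde q_{M+1})\ge\Psi_{M+1}(q^\circ)$ and \eqref{eq:ratio}. This gives
\[
\sum_j\ip{\tilde q_j-q^\circ}\Delta\le\frac{N\log(6/\alpha)}\eta+\sum_j\ip{\tilde q_j-q^\circ}{\zeta_j}+32\eta\sum_j\big(\|\Delta\|_{d_j}^2+\|\zeta_j\|_{d_j}^2\big).
\]
Since $\Delta\ge0$, we have $\|\Delta\|_{d_j}^2\le\ip{d_j}\Delta^2\le4\delta\ip{\tilde q_j}\Delta$. As $\eta\delta=O^*(T^{-0.05})$, these terms are absorbed by half of $\sum_j\ip{\tilde q_j}\Delta$.

The sum $\sum_j\ip{\tilde q_j-q^\circ}{\zeta_j}$ is a martingale with mean zero. By \eqref{eq:ratio} and Lemma~\ref{lem:est}, its second moment is $O^*(M/(\alpha^2n))\le1$. Its expectation on $\mathcal E$ is therefore at most $\mathbb P(\mathcal E^c)^{1/2}\le T^{-4}$. Using \eqref{eq:comp}, \eqref{eq:four} and Lemma~\ref{lem:est}, the expected regret of the main loop is at most
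\[
n\,\E\sum_j\ip{d_j}\Delta\lesssim O^*(T^{0.45})+\frac{nN\log T}\eta+\eta MD\log^4T\lesssim\sqrt{NDT}\log^{5/2}T .
\]
Multiplying by $H$ completes the proof. \done

\noindent{\bf Observation.} The single-block version of Algorithm~\ref{alg:main}, with $H$ in place of $D$, does not use $\epsilon$. It has regret $\tilde O(H^2\sqrt{SAT})$ for every erasure probability. Theorem~\ref{thm:lower} shows that no better bound holds uniformly in $\epsilon$.

\section{Learning with Feedback}\label{sec:ack}

With feedback, the learner can look at the system only when an action is received, and then it sees an MDP. We use the following result \cite[Theorem 1]{mvp}. Consider a time-homogeneous episodic MDP with $S'$ states, $A$ actions, horizon $H'$, a fixed initial distribution, and nonnegative rewards whose sum in each episode is at most $1$. With probability $1-\delta'$, the sum of the suboptimalities of the policies played by the algorithm MVP in $K$ episodes is $O\big((\sqrt{S'AK}+S'^2A)\operatorname{polylog}(S'AH'K/\delta')\big)$.

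\begin{theorem}\label{thm:ack}
With feedback, there is an algorithm with $\E[R_T]=\tilde O\big(\sqrt{(1-\epsilon)H^3SATD}+H^3S^2A\big)$ for every agent.
\end{theorem}
\pf The learner keeps a bit $b$, initially $0$. After step $h$, with probability $1/h$, it replaces $b$ by a Bernoulli$(r_h)$ sample. The last replacement occurs at step $h$ with probability $1/H$, independently of $r_h$. So the final bit has mean $\E[G]/H$ under every policy, even one that depends on the bit.

Define an MDP whose states are the values of $(s_h,b)$ at steps with a reception. Its next state is the value at the next reception or, if there is none, a terminal state that pays the final bit once. A reception overwrites the memory, so this is a time-homogeneous MDP with $O(HS)$ states and horizon $H+1$. Its initial state is the value at the first reception, given that there is one. The law of this state does not depend on the policy.

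To run a policy of MVP, the learner sends at every step the action that the policy would choose if this step were the next reception. Episodes without a reception are not passed to MVP. All policies have the same expected return in such episodes. Except with probability $1/T$, there are at most $K=O(T\min\{1,pH\}+\log T)$ other episodes. Since $\pi^\star$ is also a policy of the new MDP, $\E[R_T]$ is at most $O(H)$ plus $H$ times the bound above with $\delta'=1/T$. The theorem follows from $\min\{1,pH\}=pD$. \done

\section{Lower Bound}\label{sec:lower}

One family of instances matches both upper bounds. In it, the action being played matters only once in about $D$ steps. Without feedback, the learner cannot tell which of its recent instructions was responsible for the outcome.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $A\ge2$, $H\ge2$ and $T\ge HSA/(1-\epsilon)^2$. For every learner without feedback, there is an instance with the last-action agent on which
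\[
\E[R_T]\gtrsim\sqrt{H^3SATD}.
\]
For every learner with feedback, there is such an instance on which $\E[R_T]\gtrsim\sqrt{(1-\epsilon)H^3SATD}$.
\end{theorem}
\pf Put $H_0=\lfloor H/2\rfloor$, $\ell=\min\{\lceil1/(2p)\rceil,H_0\}$, $K=\lfloor H_0/\ell\rfloor$ and $\lambda=1/(2K)$. Then $\ell\ge D/3$, $K\ell\ge H/6$ and $\epsilon^{\ell-1}\ge1/2$. Call the steps $\ell,2\ell,\dots,K\ell$ \emph{checkpoints}. Either $K=1$ or $\epsilon^\ell\le e^{-1/2}$, so for every $h$,
\begin{equation}\label{eq:geo}
\sum_{\text{checkpoints }t\ge h}\epsilon^{t-h}\le3 .
\end{equation}

Each layer has $S-2$ live states, a good state and a bad state. The good and bad states are absorbing. The reward is $1$ in the good state at steps after $H_0$, and $0$ otherwise. The live states of the first $K\ell$ layers are \emph{decision states}. They have pairwise disjoint sets of $A$ actions, and one action in each set is \emph{special}. These are chosen uniformly and independently. All other states have a single ordinary action, and the agent starts with an ordinary action.

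The episode starts live, and each live state is drawn uniformly from its layer. At a checkpoint, a live process is absorbed with probability $\lambda$. It then becomes good with probability $1/2+\tau$ if the action being played is special, and with probability $1/2$ otherwise. We choose $\tau\le1/4$ below.

Under every policy, each decision state is visited with the same probability as under any other policy, and this probability lies between $1/(2(S-2))$ and $1/(S-2)$. Sending special actions is optimal. An action is received and still played at the next checkpoint with probability at least $p\epsilon^{\ell-1}\ge p/2$. So every ordinary action at a decision state has gap
\begin{equation}\label{eq:lbgap}
\Delta(s,a)\ge p\lambda\tau H/4 .
\end{equation}

Fix a decision state $s$ in layer $h$, and fix the special actions of all other states. Let $\mathbb P_a$ be the law of the learner's actions and observations when $a$ is special at $s$. Let $\mathbb P_0$ be the law when no action at $s$ is special. Let $N_a$ be the number of episodes in which $a$ is sent at $s$. The only observation whose conditional law can differ is the outcome of an absorption at a checkpoint $t\ge h$, in an episode where $a$ was sent. It is Bernoulli with a parameter in $[1/2,3/4]$, so the divergence is at most $16/3$ times the squared difference of the parameters.

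Without feedback, the observations before absorption are independent of the erasures, so the parameters differ by $\tau p\epsilon^{t-h}$. With feedback, they differ by $\tau$ if $a$ is being played, which has probability $p\epsilon^{t-h}$, and they agree otherwise. The chain rule and \eqref{eq:geo} give
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\omega\,\E_0N_a,\qquad\omega=\begin{cases}16\lambda p^2\tau^2&\text{without feedback,}\\16\lambda p\tau^2&\text{with feedback.}\end{cases}
\]
Choose $\tau$ so that $\omega=A(S-2)/(8T)$. The assumption on $T$ ensures that $\tau\le1/4$.

Fix an episode and condition on a visit to $s$ in it. The states and erasures of this episode before $s$ are independent of the earlier episodes, and have the same law in all instances. By Pinsker's and Jensen's inequalities, the probability that the learner sends the special action, averaged over which action is special, is at most
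\[
\frac1A+\frac1A\sum_a\sqrt{\frac{\omega\,\E_0N_a}2}\le\frac1A+\sqrt{\frac{\omega T}{2A(S-2)}}\le\frac34 .
\]
An episode visits at least $K\ell/2$ decision states on average. By \eqref{eq:gap} and \eqref{eq:lbgap}, the regret averaged over the instances is at least
\[
T\cdot\frac{K\ell}2\cdot\frac14\cdot\frac{p\lambda\tau H}4=\frac{TH\ell\,p\tau}{64}.
\]
Without feedback $p\tau=\sqrt{AK(S-2)/(64T)}$, and with feedback $p\tau$ is $\sqrt p$ times this value. Both claims follow from $K\ell^2\ge HD/18$. \done

Theorems~\ref{thm:main}--\ref{thm:lower} together answer the two questions of the introduction.

\begin{corollary}
There is a universal constant $c$ such that the following holds for all $\epsilon\in[0,1)$, $S\ge3$, $A,H\ge2$ and $T\ge(2HSA)^c/(1-\epsilon)^2$. Both for the last-action agent and for the class of all agents, the minimax regret is
\[
\tilde\Theta\Big(\sqrt{H^3SAT\min\{H,1/(1-\epsilon)\}}\Big)\ \text{ without feedback},\qquad
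\tilde\Theta\Big(\sqrt{H^3SAT\min\{(1-\epsilon)H,1\}}\Big)\ \text{ with feedback}.
\]
The ratio of the two is $1/\sqrt{1-\epsilon}$, up to powers of $\log T$.
\end{corollary}

\noindent{\bf Observation.} The instances above give different actions to different states. The same observable process arises with one common action set, if the agent turns each received action into a hidden bit that records whether it was special. The corollary therefore also holds for the class of all agents with a common action set. For the last-action agent with a common action set, our upper bounds apply, but we do not know whether the factor $\sqrt D$ is necessary.

\end{document}
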